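# Explicit control of forgetting under a vanishing drift

Claude

*Autonomous unpublished manuscript*

**Key words** Quantitative bounds, Markov chains, drift conditions, null recurrence, reversibility, renewal theory.

## 1 Introduction

This paper bounds the speed at which a Markov chain on a general state space forgets its starting point, under a drift condition too weak to imply positive recurrence. We treat general and reversible kernels. When the drift decreases to zero, both rates are optimal up to constants.

Let $P$ be a transition kernel. For a signed measure $\xi$ and a function $f\ge0$, write $\|\xi\|_f=\int f\,d|\xi|$ and $\|\xi\|_{\rm TV}=\|\xi\|_{\mathbf 1}$. Andrieu and Fort [1] study aperiodic kernels such that
$$PV\le V-\phi\circ V+b\mathbf 1_{\mathcal C},\tag{1.1}$$
where $\mathcal C$ is small and $\phi$ is concave and non-decreasing, with $\sup\phi>b$. They control $\|P^n(x,\cdot)-P^n(x',\cdot)\|_f$ in terms of the constants in the assumptions. For $\phi(v)=cv^{1-\alpha}$ with $0<\alpha\le1$, their main result gives
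$$\sum_{n\ge0}(n+1)^{\kappa-1}\|P^n(x,\cdot)-P^n(x',\cdot)\|_{V^{1-\kappa\alpha}}\le R\,(V(x)+V(x')),\qquad 1\le\kappa\le1/\alpha.\tag{1.2}$$

The restrictions on $\phi$ force positive recurrence. Yet (1.2) does not involve an invariant probability, and by Orey's theorem [14, 13] the total variation distance tends to zero for every aperiodic Harris recurrent chain.

We remove these restrictions. Any continuous positive $\phi$ may be replaced in (1.1) by $v\mapsto1\wedge\min_{[1,v]}\phi$, so we take $\phi$ non-increasing and at most $1$. We assume that $\mathcal C$ is small at two consecutive lags, with a common minorizing measure that integrates $V$. Let $G$ and $\chi$ be the inverses of $v/\phi(v)$ and $v/\phi(v)^2$. We prove the following.

*(a)* The total variation rate is $\chi(G(n))$. The constant does not depend on $\phi$, and the rate can be traded for a stronger norm.

*(b)* If $P$ is reversible for a $\sigma$-finite measure and $\log(1/\phi(v))=O(\sqrt v)$, the rate improves to $G(S(n))$, where $S$ is the inverse of $v\sqrt{1-\log\phi(v)}$. Metropolis–Hastings kernels with improper targets are reversible in this sense.

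*(c)* If $\phi\to0$, neither rate can be improved under its assumptions.

*(d)* The series bound (1.2) extends to every $\alpha>1$, with critical exponent $1/(\alpha(2\alpha-1))$ in place of $1/\alpha$. The critical value is included.

For $\alpha>1$ the optimal total variation rates are therefore
$$n^{1/(\alpha(2\alpha-1))}\ \text{ in general},\qquad \big(n/\sqrt{\log n}\big)^{1/\alpha}\ \text{ for reversible kernels}.$$
These results enlarge the range of the main theorem of [1]. They do not sharpen it when $\phi$ is concave and non-decreasing.

Section 2 sets out the assumptions. Section 3 states the results, first for polynomial and then for general drifts, and compares them with earlier work. The proofs are in Section 4.

## 2 Hypotheses and definitions

Let $\{\Phi_n:n\ge0\}$ be a Markov chain with kernel $P$ on a space $\mathsf X$ with a countably generated $\sigma$-field. The symbols $\mathbb P_\lambda$ and $\mathbb E_\lambda$ refer to the initial law $\lambda$.

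**A1** Inequality (1.1) holds for a measurable $V:\mathsf X\to[1,\infty)$, a continuous non-increasing $\phi:[1,\infty)\to(0,1]$, a set $\mathcal C$ and a finite $b\ge0$.

**A2** There exist $m\ge1$, $\epsilon\in(0,1]$ and a probability $\nu$ with $\nu(V)<\infty$ such that $P^m(x,\cdot)\ge\epsilon\nu$ and $P^{m+1}(x,\cdot)\ge\epsilon\nu$ for all $x\in\mathcal C$.

The third assumption is used only for the reversible results.

**A3** (i) $P$ is reversible with respect to a non-zero $\sigma$-finite measure $\pi$.

(ii) For some $c_0$, $L(v):=1-\log\phi(v)\le c_0\sqrt v$ for all $v\ge1$.

A2 quantifies smallness and aperiodicity together. It follows from a level set condition of the kind used in [1]. Suppose that $P^m(x,\cdot)\ge2\epsilon\nu$ on $\mathcal D=\{V\le2(\sup_{\mathcal C}V+b)\}$. Markov's inequality gives $P(x,\mathcal D)\ge1/2$ on $\mathcal C$, so both minorizations in A2 hold.

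On a countable space, A1–A2 cover the whole scope of Orey's theorem.

**Proposition 2.1.** *Every irreducible, aperiodic and recurrent kernel on a countable space satisfies A1–A2 for some $V$ and $\phi$.*

*Proof.* Take $\mathcal C=\{0\}$ and $\nu=\delta_0$ for some state $0$. Aperiodicity gives A2. Let $\tau$ and $\tau^+$ be the hitting and return times of $0$. Put $g(t)=\sum_j(1-e^{-t/n_j})$, where $n_j$ grows so fast that $g'\le1$ and $\mathbb E_0g(\tau^+)<\infty$. Then $V(x)=1+\mathbb E_xg(\tau)$ and $PV(0)$ are finite. For $x\ne0$, concavity and Markov's inequality give
$$V(x)-PV(x)\ge\mathbb E_xg'(\tau)\ge\tfrac12\,g'\circ g^{-1}(2V(x)).\qquad\square$$

## 3 Main results

### 3.1 Notations

Extend $\phi$ by $\phi(1)$ on $[0,1]$. Let $G$, $\chi$ and $S$ be the inverses on $[0,\infty)$ of $v/\phi(v)$, $v/\phi(v)^2$ and $v\sqrt{L(v)}$. Each is increasing and unbounded, and its ratio to the identity is non-increasing and at most $1$. Set
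$$r=\chi\circ G,\qquad r_*=G\circ S,\qquad B=b(m+1)/\epsilon,\qquad\Lambda=\nu(V)+B.$$
At infinity, $G$ is of the same order as the function $H^{-1}$ of [1]. Here are three examples, up to constants.

| $\phi(v)$ | $r(n)$ | $r_*(n)$ |
|---|---|---|
| $(1+\log v)^{-a}$, $a>0$ | $n(\log n)^{-3a}$ | $n(\log n)^{-a}(\log\log n)^{-1/2}$ |
| $v^{1-\alpha}$, $\alpha>1$ | $n^{1/(\alpha(2\alpha-1))}$ | $(n/\sqrt{\log n})^{1/\alpha}$ |
| $\exp(-v^a)$, $0<a\le1/2$ | $(\log\log n)^{1/a}$ | $(\log n)^{1/a}$ |

The letter $K$ denotes a numerical constant. The letter $R$ denotes a constant depending only on the quantities listed in the statement at hand. Both may change from line to line.

**Proposition 3.1.** *Assume A1. Let $\sigma$ be a possibly randomized stopping time with $b\,\mathbb E_\lambda\sum_{k<\sigma}\mathbf 1_{\mathcal C}(\Phi_k)\le B'$. For $n\ge0$ and $w>0$, each of*
$$\mathbb E_\lambda[V(\Phi_n)\mathbf 1_{\sigma>n}],\qquad\mathbb E_\lambda\sum_{k<\sigma}\phi\circ V(\Phi_k),\qquad G(w)\,\mathbb E_\lambda[1\wedge(\sigma/w)]$$
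*is at most $\lambda(V)+B'$.*

*Proof.* For a bounded stopping time $\eta\le\sigma$, (1.1) gives
$$\mathbb E_\lambda\Big[V(\Phi_\eta)+\sum_{k<\eta}\phi\circ V(\Phi_k)\Big]\le\lambda(V)+B'.$$
Taking $\eta=\sigma\wedge n$ yields the first two bounds. For the third, put $v=G(w)$ and $\eta=\sigma\wedge\lceil w\rceil\wedge\inf\{k:V(\Phi_k)>v\}$. Either $V(\Phi_\eta)>v$, or the sum is at least $\phi(v)(\sigma\wedge w)=v\,(1\wedge(\sigma/w))$. $\square$

### 3.2 Explicit bounds for a polynomial drift

In this section $\phi(v)=cv^{1-\alpha}$ with $0<c\le1$ and $\alpha>1$, and
$$\gamma=\frac1{\alpha(2\alpha-1)}.$$

**Theorem 3.2.** *Assume A1–A2 with this $\phi$, and let $0<\kappa\le\gamma$. There is a finite $R$, depending only on $\alpha,c,b,m,\epsilon,\nu(V),\kappa$, such that*
$$\sum_{n\ge0}(n+1)^{\kappa-1}\sup_{x,x'}\frac{\|P^n(x,\cdot)-P^n(x',\cdot)\|_{V^{\alpha(\gamma-\kappa)}}}{V(x)+V(x')}\le R.$$

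Replacing $\gamma$ by $1/\alpha$ gives the weights in (1.2). Here the supremum over initial points is even taken inside the series. Reversibility improves both the rate and the norm.

**Theorem 3.3.** *Assume A1, A2 and A3(i) with this $\phi$, and let $0<\kappa\le1/\alpha$. There is a finite $R$, depending on the same quantities, such that for all $x,x'$ and $n\ge2$,*
$$\big(n/\sqrt{\log n}\big)^{\kappa}\,\|P^n(x,\cdot)-P^n(x',\cdot)\|_{V^{1/\alpha-\kappa}}\le R\,(V(x)+V(x')).$$

### 3.3 Explicit bounds for a general drift

**Theorem 3.4.** *Assume A1–A2. Let $\Psi_1,\Psi_2\ge0$ be measurable, with $\Psi_1(s)\Psi_2(t)\le s+t$ for $s,t>0$. For all probabilities $\lambda,\lambda'$ and all $n\ge0$,*
$$\Psi_1(r(n+1))\,\|\lambda P^n-\lambda'P^n\|_{\Psi_2(\chi\circ V)}\le K\epsilon^{-1}\Lambda^2\,\big(\lambda(V)+\lambda'(V)+2B\big).$$

In particular, the $(\chi\circ V)^\theta$-norm is controlled at rate $r^{1-\theta}$ for $0\le\theta\le1$.

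**Theorem 3.5.** *Assume A1–A3. There is a finite $R$, depending only on $b,m,\epsilon,\nu(V),c_0$, such that for all $x,x'$, $n\ge1$ and $0\le\theta<1$,*
$$r_*(n)^{1-\theta}\,\|P^n(x,\cdot)-P^n(x',\cdot)\|_{(G\circ V)^\theta}\le\frac R{1-\theta}\,(V(x)+V(x')).$$

To state optimality, let $\mathcal P_\phi$ be the class of pairs $(P,V)$, with $P$ irreducible on a countable space, that satisfy A1–A2 with
$$\mathcal C=\{0\},\quad V(0)=1,\quad b=4,\quad m=1,\quad\epsilon=1/4,\quad\nu=\delta_0.$$

**Theorem 3.6.** *Let $\phi$ be as in A1, with $\lim_{v\to\infty}\phi(v)=0$.*

*(i) For every large $n$ there are a pair in $\mathcal P_\phi$ on a finite space and a state $x$ such that*
$$V(x)\le6000\,r(n),\qquad|P^n(x,\cdot)-P^n(0,\cdot)|\big(\{V\ge G(n)\}\big)\ge1/2.$$

*(ii) If $\tilde r>0$ and $\limsup_n\tilde r(n)/r(n)=\infty$, there are a pair in $\mathcal P_\phi$ and a probability $\lambda$ with $\lambda(V)<\infty$ such that*
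$$\limsup_n\tilde r(n)\,\|\lambda P^n-P^n(0,\cdot)\|_{\rm TV}=\infty.$$

*(iii) Under A3(ii), both statements hold with reversible kernels when $(r,G)$ is replaced by $(r_*,S)$.*

We have $\chi\circ V\ge r(n)$ on $\{V\ge G(n)\}$, and $G\circ V\ge r_*(n)$ on $\{V\ge S(n)\}$. The uniform rates $r^{1-\theta}$ and $r_*^{1-\theta}$ are therefore optimal for each $\theta$. In particular, the logarithm in Theorem 3.3 is necessary.

### 3.4 Earlier works on computable bounds and on memory loss

- *Subgeometric bounds.* The drift condition and the interpolation by Young functions come from Douc, Fort, Moulines and Soulier [7]. The bounds of [1], Douc, Moulines and Soulier [8], Andrieu, Fort and Vihola [2], and Cañizo and Mischler [5] concern positive recurrent chains. The coupling of [1] waits for two independent copies to be in a small set together. Under A1 this may happen only finitely often.

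- *Return times.* Drift criteria for passage-time moments of order less than one are classical; see Aspandiiarov, Iasnogorodski and Menshikov [3]. Proposition 3.1 is of that type. Theorem 3.6 shows that its rate $G(n)$ does not in general pass to the total variation distance.

- *Chevyrev and Korepanov (2025).* The closest work is [6], which gives the first rates of memory loss for null recurrent chains. It estimates time shifts of a renewal chain and transfers the estimates to Harris chains. We also use such a reduction. Intermittent maps are treated in [16]. Information on the return-time law can give a particular chain a faster rate than ours. What we determine is the best rate implied by drift and minorization, with or without reversibility, in weighted norms and with uniform constants.

- *Borrowed tools.* We use splitting [13], Mineka's Bernoulli component [12], the invariant measure of the reflected random walk [15, Eq. (3.3)], the analyticity theorem of Liskevich and Perelmuter [11], and analytic de-Poissonization [9]. Nearly periodic examples and spectral arguments for reversible renewal sequences occur in Baxendale's study of the geometric case [4].

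## 4 Proofs

### 4.1 The regeneration technique

Whenever the chain is in $\mathcal C$ at a time $k$ and no trial is in progress, start a *trial*. Choose its length $l\in\{m,m+1\}$ with a fair coin. At time $k+l$, declare it successful with probability $\epsilon\,\frac{d\nu}{dP^l(\Phi_k,\cdot)}(\Phi_{k+l})$. Given $l$ and the past up to time $k$, the trial succeeds with probability $\epsilon$, and then $\Phi_{k+l}\sim\nu$.

Let $\sigma$ be the end of the first successful trial. Every earlier visit to $\mathcal C$ lies in a trial, so Proposition 3.1 applies with $B'=B$. In particular $\sigma<\infty$ almost surely. Moreover, $\Phi_\sigma$ has law $\nu$ and is independent of $\sigma$.

We identify sequences with power series in $z$ and write $\|\cdot\|$ for the $\ell^1$ norm. Let $F$, $a$, $a'$ be the laws of $\sigma$ under $\mathbb P_\nu$, $\mathbb P_\lambda$, $\mathbb P_{\lambda'}$. The coin of the first trial gives
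$$\sum_kF_k\wedge F_{k+1}\ge\beta:=\epsilon/2.\tag{4.1}$$
Put $u=(1-F)^{-1}$ and $\Gamma_n^\lambda=\mathbb P_\lambda(\Phi_n\in\cdot\,,\sigma>n)$. The strong Markov property gives
$$\lambda P^n=\Gamma_n^\lambda+\sum_{k\le n}a_k\,\nu P^{n-k}=\Gamma^\lambda_n+\sum_{k\le n}(au)_k\Gamma^\nu_{n-k}.\tag{4.2}$$

For reversible kernels we also regenerate the skeleton $Q=P^M$, where $M$ is the even element of $\{m,m+1\}$. We first bound the number of visits to $\mathcal C$ needed to reach a given time residue modulo $M$.

Continue the above trials indefinitely. With probability $\epsilon^m$ the first $m$ trials succeed. Their lengths are then independent fair coins, independent of the waiting times, and their sum takes each of $m+1\ge M$ consecutive values with probability at least $2^{-m}$. Hence, from any state and with probability at least $(\epsilon/2)^m$, one of the first $(m+1)^2$ visits to $\mathcal C$ has the prescribed residue. By the strong Markov property, the expected number of visits needed is at most $(m+1)^2(2/\epsilon)^m$.

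Now use instead trials of length $M$, started only at multiples of $M$, and let $M\hat\sigma$ be the end of the first successful one. Proposition 3.1 applies to $M\hat\sigma$ with
$$B'=\hat B:=b(m+1)^2(2/\epsilon)^{m+1}.$$
Equation (4.2) holds for $Q$ and $\hat\sigma$. We denote the corresponding objects by $\hat u$ and $\hat\Gamma^\lambda_k=\lambda(Q-\epsilon\mathbf 1_{\mathcal C}\otimes\nu)^k$, and put $\hat\Lambda=\nu(V)+\hat B$.

### 4.2 Proofs of Theorems 3.2 to 3.6

#### 4.2.1 Preliminary lemmas

Define
$$q(y)=\sum_{k>y}F_k,\qquad\mu(y)=\sum_{k\le y}kF_k,\qquad\ell(y)=\int_0^yq=\mu(y)+yq(y).$$
Proposition 3.1 gives $\ell(y)\le\Lambda y/G(y)$. Set $\Delta=1-z$ and
$$W_t=(1+t(1-F))^{-1}=\int_0^\infty e^{-s}e^{-st(1-F)}ds,\qquad d(t)=\|\Delta W_t\|.$$
Thus $W_t$ is the law of the total length of a geometric number of cycles, with $t$ cycles on average. The first lemma is the main estimate in the general case.

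**Lemma 4.1.** *Let $F$ be any probability on $\{1,2,\dots\}$ with $\sum_kF_k\wedge F_{k+1}\ge\beta>0$. Then $d$ is non-increasing and, for all $t,w>0$,*
$$t\,d(t)\le K\big(\ell(w)/\beta+t/w\big).$$

**Lemma 4.2.** *Suppose also that $\ell(w)\le\Lambda'w^{1-p}$ for $w\ge1$, where $0<p<1$. Put $\zeta=1/(2-p)$. Then*
$$\sum_{i\ge0}\big(2^{i\zeta}d(2^i)\big)^p\le R,$$
*where $R$ depends only on $p,\Lambda',\beta$.*

**Lemma 4.3.** *Assume A1–A2. Put $\Theta=\lambda(V)+\lambda'(V)+2B$ and $t=t(n)=\Lambda(n+1)/\ell(n+1)$. Then $t\ge1\vee G(n+1)$ and*
$$\|\lambda P^n-\lambda'P^n\|_{1+V/t}\le\frac{16\Lambda\Theta}{G(2/d(t))}.$$

**Lemma 4.4.** *Assume A1–A3. There is a finite $R$, depending only on $b,m,\epsilon,\nu(V),c_0$, such that*
$$\|\nu Q^k-\nu Q^{k+1}\|_V\le R\quad\text{for }k\ge0,$$
$$\|\nu Q^k-\nu Q^{k+1}\|_{\rm TV}\le R/S(n)\quad\text{for }n\ge1,\ k\ge\lfloor n/(2M)\rfloor.$$

For the lower bounds, call a *base* an irreducible kernel $P_0$ on a finite set containing $0$, with $P_0(0,0)>1/2$, together with a function $V\ge1$ such that $V(0)=1$ and $P_0V\le V-\phi\circ V$ off $0$. An *extension* is a larger base whose new states communicate with the old ones only through $0$. The probability of entering the new states is taken from $P_0(0,0)$.

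**Lemma 4.5.** *Let $\phi$ be as in Theorem 3.6. Let $P_0$ be a base with mean return time $\mu_0$ to $0$, let $0<\eta\le1$, and put $K_0=6000\mu_0^2/\eta^2$. For every large $n$ there are an extension $P$ and a state $x$ such that*
$$PV(0)\le P_0V(0)+3\eta,\qquad V(x)\le K_0r(n),\qquad|P^n(x,\cdot)-P^n(0,\cdot)|(\{V\ge G(n)\})\ge\tfrac12,$$
*and $P(0,0)\to P_0(0,0)$ as $n\to\infty$. Under A3(ii), the same holds with $(r_*,S)$ in place of $(r,G)$, for an extension that is reversible whenever $P_0$ is.*

#### 4.2.2 Conclusion

**Theorem 3.4.** Take $t$ from Lemma 4.3, and put $v=\chi(t)$ and $w=v/\phi(v)$. Then $G(w)=v$ and $\ell(w)\le\Lambda/\phi(v)=\Lambda t/w$. Lemma 4.1 gives $d(t)\le K\Lambda/(\epsilon w)$. Since $G(y)/y$ is non-increasing,
$$G(2/d(t))\ge\epsilon\chi(t)/(K\Lambda).$$
On the other hand, $r(n+1)\le\chi(t)$ and $\chi\circ V\le\chi(t)(1+V/t)$. Hence
$$\Psi_1(r(n+1))\,\Psi_2(\chi\circ V)\le2\chi(t)(1+V/t),$$
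and Lemma 4.3 concludes the proof.

**Theorem 3.2.** Put $p=1/\alpha$. For $w\ge1$ we have $G(w)\ge cw^p$, so Lemma 4.2 applies with $\Lambda'=\Lambda/c$. Let $\theta=\alpha(\gamma-\kappa)=p\zeta-\alpha\kappa\in[0,1)$. Since $V^\theta\le t^\theta(1+V/t)$ and $d\le2$, Lemma 4.3 bounds the supremum in the theorem by
$$R\,t^{-\alpha\kappa}\big(t^\zeta d(t)\big)^p,\qquad t=t(n).$$
If $2^i\le t(n)<2^{i+1}$, then $n+1\le R2^{i\alpha}$. The sum of $(n+1)^{\kappa-1}$ over such $n$ is therefore at most $R2^{i\alpha\kappa}$. Sum over $i$, using the monotonicity of $d$ and Lemma 4.2.

**Theorems 3.5 and 3.3.** Write $n=kM+i$ with $0\le i<M$, and put $\lambda=P^i(x,\cdot)$. Then $\lambda(V)\le V(x)+mb$. By the triangle inequality, it suffices to bound $\xi=\lambda Q^k-\nu Q^k$. By (4.2),
$$\xi=\hat\Gamma^\lambda_k-\mathbb P_\lambda(\hat\sigma>k)\,\nu+\mathbb E_\lambda\big[\nu Q^{(k-\hat\sigma)_+}-\nu Q^k\big].\tag{4.3}$$
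Put $w=S(n)\le n$ and $k_0=\lfloor n/(2M)\rfloor\le k/2$. If $\hat\sigma\le k_0$, Lemma 4.4 bounds the total variation of the bracket by $2\wedge(R\hat\sigma/w)$. If $\hat\sigma>k_0$, then $\hat\sigma\ge w/(2M)$. Proposition 3.1 thus gives
$$\|\xi\|_{\rm TV}\le R\,\mathbb E_\lambda[1\wedge(\hat\sigma/w)]\le RV(x)/r_*(n).$$
The first two terms of (4.3) have $V$-norm at most $RV(x)$, and the bracket has $V$-norm at most $R\hat\sigma$. So, for all $y>0$,
$$|\xi|(\{V>y\})\le RV(x)/y+R\,\mathbb E_\lambda[1\wedge(\hat\sigma/y)]\le RV(x)/G(y).$$
Together these give $|\xi|(\{G\circ V>s\})\le RV(x)/(s\vee r_*(n))$. The case $\theta=0$ of Theorem 3.5 is already proved. For $\theta>0$, integrate against $\theta s^{\theta-1}ds$.

Theorem 3.3 is the case $\theta=1-\alpha\kappa$. Indeed A3(ii) holds for polynomial $\phi$, and $S(n)$ is then of order $n/\sqrt{\log n}$.

**Theorem 3.6.** For (i), apply Lemma 4.5 to the one-point chain with $\eta=1$. The inequalities $P(0,0)\ge1/2$ and $PV(0)\le4$ place the result in $\mathcal P_\phi$.

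For (ii), apply the lemma repeatedly, with $\eta=2^{-i}$ at stage $i\ge1$. Put $n_0=1$. At stage $i$, choose $n_i>n_{i-1}$ so that $\tilde r(n_i)\ge iK_0r(n_i)$, with the current $K_0$, and so that the new states are entered from $0$ with probability at most $2^{-i-4}/n_{i-1}$. Call the resulting state $x_i$.

The limiting pair belongs to $\mathcal P_\phi$. States added after stage $i$ are entered by time $n_i$ with probability at most $1/16$. Hence $\|P^{n_i}(x_i,\cdot)-P^{n_i}(0,\cdot)\|_{\rm TV}\ge1/4$. It follows that the operator
$$\xi\mapsto\tilde r(n_i)\,(\xi-\xi(\mathsf X)\delta_0)P^{n_i}$$
has norm at least $i/4$ from $\|\cdot\|_V$ to $\|\cdot\|_{\rm TV}$. By the uniform boundedness principle, some $\xi$ has unbounded images. Its positive or negative part, normalized, is the required $\lambda$.

Part (iii) follows in the same way from the reversible part of Lemma 4.5. $\square$

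#### 4.2.3 Proof of the lemmas

**Proof of Lemma 4.1.** *(i) Three estimates at a single scale.* For $y\ge1$ let $D_y=\sum_{k\le y}F_k(1-z^k)$. We show that
$$d(t)\le4(\beta t)^{-1/2},\tag{4.4}$$
$$t\|D_yW_t\|\le2\sqrt{1+tq(y)},\tag{4.5}$$
$$t\,d(t)\le32\beta^{-1}\mu(y)\sqrt{1+tq(y)}\qquad\text{if }q(y)\le\beta/2.\tag{4.6}$$

Coefficientwise, $F\ge\frac{1+z}2\sum_k(F_k\wedge F_{k+1})z^k$. So $e^{-s(1-F)}$ is a mixture of laws with a convolution factor $(\frac{1+z}2)^N$, where $N$ is Poisson with mean at least $\beta s$. We have $\|\Delta(\frac{1+z}2)^N\|\le2(N+1)^{-1/2}$ and $\mathbb E(N+1)^{-1}\le(\beta s)^{-1}$. Hence $\|\Delta e^{-s(1-F)}\|\le2(\beta s)^{-1/2}$, and integration gives (4.4).

For (4.5), put $s=t/(1+tq(y))$, $F''=\sum_{k>y}F_kz^k$ and $Y=(1+sD_y)^{-1}$. Then $tW_t=sY(1-sF''Y)^{-1}$ and $sD_yY=1-Y$. Therefore
$$tD_yW_t=\sum_{k\ge0}(sF'')^k\,(Y^k-Y^{k+1}).$$
For $k\ge1$, $Y^k$ is the mixture of the probabilities $e^{-xsD_y}$ with respect to the density $g_k(x)=x^{k-1}e^{-x}/(k-1)!$. Since $g_k-g_{k+1}=g_{k+1}'$,
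$$\|Y^k-Y^{k+1}\|\le2e^{-k}k^k/k!\le2\cdot4^{-k}\tbinom{2k}k.$$
The last bound also holds for $k=0$. Summing gives $2(1-sq(y))^{-1/2}$, which is (4.5).

For (4.6), put $\omega(j)=\|(1-z^j)W_t\|$, $F'_k=F_k\mathbf 1_{k\le y}$ and $T_j=\sum_{k>j}F'_k$. The identity $T_0(1-z^j)=D_y+\sum_kF_k'(z^k-z^j)$ gives
$$T_0\,\omega(j)\le\|D_yW_t\|+\sum_kF'_k\,\omega(|k-j|).$$
Multiply by $c_j=(T_{j-1}+T_j)/2$ and sum over $j\ge1$. For $i\ge1$, the coefficient of $\omega(i)$ on the right is
$$\sum_{j\ge1}(c_jF'_{j+i}+c_{j+i}F'_j)=\sum_{j\ge1}(T_{j-1}T_{j+i-1}-T_jT_{j+i})=T_0T_i.$$
Since $\omega(0)=0$, $c_i-T_i=F'_i/2$, $\sum_jc_j\le\mu(y)$ and $T_0\ge1/2$, we obtain
$$\sum_iF_i'\,\omega(i)\le4\mu(y)\|D_yW_t\|.$$
Now $\omega(i)+\omega(i+1)\ge\omega(1)=d(t)$ and $\sum_iF'_i\wedge F'_{i+1}\ge\beta/2$. The left side is thus at least $\beta d(t)/4$, and (4.6) follows from (4.5).

*(ii) Passing from one scale to the next.* Let $\rho(t)=\|\Delta W_t^2\|\le d(t)$. For $0<s\le t$,
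$$W_t=\sum_{k\ge1}\tfrac st\big(1-\tfrac st\big)^{k-1}W_s^k.$$
Hence $d$ and $\rho$ are non-increasing. Also, $W_t^2$ is a mixture of the powers $W_s^k$, $k\ge2$, in which $k=2,3$ have total weight at most $3(s/t)^2$.

If $\mu(y)>0$, write $D_y=\mu(y)\Delta\mathcal E$, where $\mathcal E$ is a probability carried by $[0,y]$. For any sequence $X$ we have $\|(1-\mathcal E)X\|\le2\|X\|\wedge y\|\Delta X\|$. Thus $\|(1-\mathcal E)\Delta W_s^k\|$ is at most $2\rho(s)$ for $k\ge2$, and at most $y\rho(s)^2$ for $k\ge4$. Splitting $\Delta=\mathcal E\Delta+(1-\mathcal E)\Delta$ and using (4.5) gives
$$\rho(t)\le\frac2{t\mu(y)}+\frac2{\mu(y)}\sqrt{\frac{q(y)}t}+6\Big(\frac st\Big)^2\rho(s)+y\rho(s)^2.\tag{4.7}$$

Let $y_0$ be the least integer with $q(y_0)\le1/2$. Then $\mu(y_0)\ge1/2$, and $\ell(y)\ge y/2$ for $y\le y_0$. Put $\delta=1/400$ and $y_j=100^jy_0$, and define
$$A_j=\frac{y_jq(y_j)}{\mu(y_j)^2},\qquad h_0=\frac{16y_0}{\beta\delta^2},\qquad h_{j+1}=\frac{h_j}2+\delta^{-4}(1+A_j),\qquad t_j=h_jy_j.$$
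We claim that
$$\rho(t_j)\le\delta/y_j,\qquad j\ge0.\tag{4.8}$$
For $j=0$ this is (4.4). For the induction step, use (4.7) with $(s,t,y)=(t_j,t_{j+1},y_j)$. We have $t\ge50s$ and $t\ge100\delta^{-4}y_j(1+A_j)$. Each of the four terms is then at most $\delta^2/y_j$, and $4\delta^2/y_j=\delta/y_{j+1}$.

*(iii) Summing the scales.* The derivative of $tW_t$ is $W_t^2$. Together with (4.4), this gives
$$t\,d(t)\le s\,d(s)+\int_s^t\rho\quad(0\le s\le t),\qquad\int_0^{t_0}\rho\le Ky_0/\beta.\tag{4.9}$$
If $w\le y_0$, then (4.4) gives $t\,d(t)\le2(w/\beta+t/w)$, which proves the lemma. Otherwise choose $J$ with $y_J\le w<y_{J+1}$.

Define $\tilde h_0=h_0$ and $\tilde h_{j+1}=\tilde h_j/2+\delta^{-4}A_j$, so that $h_j\le\tilde h_j+2\delta^{-4}$. Since $y_0\le2\ell(w)$ and $A_j\le8\int_{y_j/2}^{y_j}q$, we have $\sum_{j\le J}\tilde h_j\le K\ell(w)/\beta$. By (4.8),
$$\int_s^t\rho\le\int_0^{t_0}\rho+\sum_{j=1}^J\frac{\delta(t_j-s)_+}{y_{j-1}}+\frac{\delta t}{y_J}\le K\Big(\frac{\ell(w)}\beta+N_s+\frac tw\Big),$$
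where $N_s=\#\{1\le j\le J:2\delta^{-4}y_j>s\}$.

If $q(w)>\beta/2$, take $s=0$. Then $N_0\le w\le2\ell(w)/\beta$, and (4.9) concludes.

If $q(w)\le\beta/2$, take $s=w/\ell(w)$, so that $sq(w)\le1$. By (4.6), $t'd(t')\le K\ell(w)/\beta$ for all $t'\le s$. This settles the case $t\le s$. For $t>s$, use (4.9) and the bound $N_s\le K(1+\log\ell(w))\le K\ell(w)$, valid because $\ell(w)\ge1$. $\square$

**Proof of Lemma 4.2.** Keep the preceding notation and put $\tilde A_j=y_j^{p-1}A_j$. For $l\ge-1$ let $I_l=\{j:2^l\le\mu(y_j)<2^{l+1}\}$. For $j\le j'$ in $I_l$ we have $q(y_j)\le\mu(y_{j'})/y_j+\Lambda'y_{j'}^{-p}$. Hence
$$\tilde A_j\le2^{1-l}y_j^{p-1}+4^{-l}\Lambda'(y_j/y_{j'})^p.$$
Take $j'=\max I_l$, or let $j'\to\infty$ if $I_l$ is infinite. Summing geometric series gives $\sum_{j\in I_l}\tilde A_j^{p\zeta}\le R2^{-lp\zeta}$. Thus $\sum_j\tilde A_j^{p\zeta}\le R$.

Put $e_j=h_jy_j^{p-1}$. Since $y_0^p\le2\Lambda'$, we have $e_0\le R$. Also
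$$e_{j+1}\le e_j/2+\delta^{-4}(y_j^{p-1}+\tilde A_j).$$
As $0<p\zeta<1$, it follows that $\sum_je_j^{p\zeta}\le R$.

By (4.8) and (4.9), $t\,d(t)\le R+K\sum_{j\ge1}(t\wedge t_j)/y_j$. Since $t_j^\zeta=e_j^\zeta y_j$, this becomes
$$t^\zeta d(t)\le Rt^{\zeta-1}+K\sum_{j\ge1}e_j^\zeta\min\big\{(t/t_j)^\zeta,(t_j/t)^{1-\zeta}\big\}.$$
Raise to the power $p$, use subadditivity, and sum over $t=2^i$. The result is at most $R+R\sum_je_j^{p\zeta}$. $\square$

**Proof of Lemma 4.3.** Put $N=n+1$, $\xi_k=\lambda P^k-\lambda'P^k$, $w=2/d(t)$ and $v=G(w)$. Since $1\le\ell(N)\le N\wedge(\Lambda N/G(N))$, we have $1\vee G(N)\le t\le\Lambda N$. The constant term of $W_t$ is $1/(1+t)$, so $d(t)\ge2/(1+t)$ and $w\le2t$. Therefore
$$v\le2t,\qquad v\le2\Lambda G(N).\tag{4.10}$$

Summing the renewal identity $\sum_{k\le j}u_kq(j-k)=1$ over $j\le2n$ gives $\sum_{k\le n}u_k\le2N/\ell(N)\le2t$. Next, $\|(1-a)W_t\|\le\mathbb E_\lambda[2\wedge\sigma d(t)]$, and likewise for $a'$. Proposition 3.1 gives $\|(a-a')W_t\|\le2\Theta/v$. The identity $u=(t+u)W_t$ now yields
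$$\Sigma:=\sum_{k\le n}|((a-a')u)_k|\le6t\Theta/v.$$
The norm $\|\xi_k\|_{\rm TV}$ is non-increasing in $k$. By (4.2), Proposition 3.1 and (4.10),
$$\|\xi_n\|_{\rm TV}\le\frac1N\sum_{k\le n}\|\xi_k\|_{\rm TV}\le\frac\Theta{G(N)}+\frac{\ell(N)}N\Sigma\le\frac{8\Lambda\Theta}v,$$
$$\|\xi_n\|_V\le\Theta+\Lambda\Sigma\le\frac{8\Lambda t\Theta}v.\qquad\square$$

**Proof of Lemma 4.4.** *(i) The $V$-norm.* From every state, $\hat\sigma<\infty$ almost surely. So $Q$ is Harris recurrent, and its $\sigma$-finite invariant measures are the multiples of $\sum_k\hat\Gamma_k^\nu$ [13, Chapter 5]. Normalize $\pi$ to equal this sum. Then
$$\epsilon\pi(\mathcal C)=1,\qquad\pi(\phi\circ V)\le\hat\Lambda,\qquad g:=d\nu/d\pi\le1.$$
In particular, $\|g\|_{L^s(\pi)}\le1$ for all $s\ge1$.

Since $M$ is even, $Q$ is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$. For $k\ge1$,
$$\hat u_k=\epsilon\langle g,Q^{k-1}\mathbf 1_{\mathcal C}\rangle=\int_{[0,1]}x^{k-1}\,\varpi(dx),$$
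where the signed spectral measure $\varpi$ has total variation at most $\epsilon\|g\|_2\|\mathbf 1_{\mathcal C}\|_2\le1$. Hence $\sum_{k\ge1}|\hat u_k-\hat u_{k+1}|\le1$, and $\|\Delta\hat u\|\le3$. By (4.2),
$$\xi_k:=\nu Q^{k+1}-\nu Q^k=\sum_{j\le k+1}(\Delta\hat u)_j\,\hat\Gamma^\nu_{k+1-j}.$$
Thus $\|\xi_k\|_V\le3\hat\Lambda$.

*(ii) The total variation norm.* Put $w=S(n)$, $L=L(w)$ and $k=\lfloor n/(2M)\rfloor$, so that $n=w\sqrt L$. By contraction it suffices to treat this $k$. Since $\|\xi_k\|_{\rm TV}\le2$, we may assume $w\ge2M$. Then $n/(4M)\le k\le n$.

Let $\mathcal D=\{V\le w\}$. Part (i) gives $|\xi_k|(\mathcal D^c)\le3\hat\Lambda/w$ and $\pi(\mathcal D)\le\hat\Lambda e^L$. By reversibility and Cauchy's formula, the density of $\xi_k$ is
$$(Q-I)Q^kg=\frac{k!}{2\pi \mathrm i}\oint_{|z|=k}(Q-I)e^{zQ}g\,\frac{dz}{z^{k+1}}.\tag{4.11}$$

We use the following theorem [11]; see also [10]. For $1<s<\infty$, a symmetric Markov semigroup on a $\sigma$-finite measure space extends analytically to contractions of $L^s$ on the sector $|\arg z|<\arccos|1-2/s|$.

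Apply it to $e^{z(Q-I)}$ with $1-1/s=1/(2L)$. The sine of the half-angle is $2\sqrt{s^{-1}(1-s^{-1})}\ge L^{-1/2}$. So the half-angle exceeds $2\vartheta$, where $\vartheta=1/(2\sqrt L)$. For $|z|=k$ and $|\arg z|\le\vartheta$, Cauchy's derivative estimate bounds the $L^s$ operator norm of $(Q-I)e^{z(Q-I)}$ by $1/(k\sin\vartheta)$. By Hölder's inequality,
$$\int_{\mathcal D}|(Q-I)e^{zQ}g|\,d\pi\le\pi(\mathcal D)^{1/(2L)}\frac{e^{\operatorname{Re}z}}{k\sin\vartheta}\le K\hat\Lambda\,e^{\operatorname{Re}z}\frac{\sqrt L}k.$$
On the rest of the circle, the $L^2$ spectral theorem bounds the same integral by $\pi(\mathcal D)^{1/2}e^{k\cos\vartheta}$.

Insert these bounds in (4.11), and use
$$k!\le e\sqrt k\,(k/e)^k,\qquad\sqrt k\int_{-\pi}^{\pi}e^{k(\cos\varphi-1)}d\varphi\le K,\qquad1-\cos\vartheta\ge\frac1{12L}.$$
This gives
$$|\xi_k|(\mathcal D)\le K\hat\Lambda\Big(\frac{\sqrt L}k+\sqrt k\,\exp\Big(\frac L2-\frac k{12L}\Big)\Big).$$
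The first term in the parentheses is at most $4M/w$. By A3(ii), we have $L\le c_0\sqrt w$, $k\le\sqrt{c_0}\,w^{5/4}$ and $k/L\ge w^{3/4}/(4M\sqrt{c_0})$. The second term is therefore at most $R/w$. $\square$

**Proof of Lemma 4.5.** All limits are taken as $n\to\infty$, with $P_0$ and $\eta$ fixed.

*(i) The general case.* A *path of length $N$ at level $s$*, where $s\ge1$ and $N\le s/\phi(s)$, consists of new states with deterministic moves $N\to N-1\to\dots\to1\to0$. The values $V(i)=s+i\phi(s)\in[s,2s]$ satisfy the drift inequality along it. Put
$$t=G(n),\qquad K_1=800\mu_0^2/\eta^2,\qquad v=\chi(K_1t)\le K_1r(n),\qquad N=\lfloor v/\phi(v)\rfloor.$$
Attach two paths, each entered from $0$ at its top state:

- a short path of length $N$ at level $v$, entered with probability $q_1=\eta/(20v)$;
- a long path of length $n$ at level $t$, entered with probability $q_2=\eta/t$.

This increases $PV(0)$ by at most $3\eta$. Moreover $q_1+q_2\to0$, $q_1N\to\infty$ and $v/t=K_1\phi(v)^2\to0$. Let $x$ be the state $j=\lfloor N/2\rfloor$ of the short path. Then $V(x)\le2v\le K_0r(n)$.

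Let $Z$ be the first entrance time into the long path, starting from $0$. From $x$, this time has the law of $Z+j$. For $1\le i\le n$, the chain occupies state $i$ of the long path at time $n$ exactly when it first entered that path at time $i$. The variation to be bounded is therefore at least
$$\|\mathrm{Law}(Z)-\mathrm{Law}(Z+j)\|-\mathbb P(Z>n)-\mathbb P(Z+j>n).\tag{4.12}$$

Let $F^0$ be the generating function of the return time to $0$ under $P_0$. Decomposing at visits to $0$ gives
$$\mathbb Ez^Z=\frac1{1+\psi(z)/q_2},\qquad\psi(z)=\frac{1-F^0(z)}z+q_1(1-z^N).$$
Take $z=e^{\mathrm i\vartheta}$ with $\vartheta=2\pi/(N+\mu_0/q_1)\le2\pi\phi(v)/v$. The first term of $\psi$ is $-\mathrm i\mu_0\vartheta+O(\vartheta^2)$. Since $z^N=e^{-\mathrm i\mu_0\vartheta/q_1}$, the second differs from $\mathrm i\mu_0\vartheta$ by at most $\mu_0^2\vartheta^2/(2q_1)$. For large $n$, using $v/\phi(v)^2=K_1t$,
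$$|\psi(z)|\le\frac{\mu_0^2\vartheta^2}{q_1}\le\frac{80\pi^2\mu_0^2}{\eta K_1t}\le q_2.$$
So $|\mathbb Ez^Z|\ge1/2$. Since $j\vartheta\to\pi$, the first term of (4.12) is at least $|1-z^j|/2=1-o(1)$.

Finally, $\phi(v)\ge\phi(t)=t/n$ for large $n$. Hence $\mathbb EZ=(\mu_0+q_1N)/q_2\le(1+o(1))n/20$ and $j\le nv/t=o(n)$. By Markov's inequality, (4.12) is at least $9/10-o(1)$.

*(ii) The reversible case.* Put $w=S(n)$, $L=L(w)$, $k=\lfloor L/4\rfloor$ and $a=k/n$. Then $k\to\infty$, $aw\to\infty$ and $aw\le\sqrt k/2$. By A3(ii), $a\to0$.

Attach a corridor $\{1,\dots,3k\}$, entered from $0$ at state $1$ with probability $\eta/w$. In the corridor the chain moves down with probability $a$, moves up with probability $2a$ (except at the top), and otherwise stays put. The mean time to move from $i$ to $i-1$ is $(2^{3k-i+1}-1)/a$. So, for large $n$, the hitting time $\tau$ of $0$ satisfies
$$\mathbb E_i\tau\le2^{3k+1}/a\le we^{L-1}=w/\phi(w).$$
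The values $V(i)=w+\phi(w)\mathbb E_i\tau\in[w,2w]$ satisfy the drift inequality.

Put $K_2=3\mu_0/\eta$ and $y=800K_2\sqrt k/a$. Then $y\le1700K_2w$ for large $n$. Add a state $x$ that moves to $0$ with probability $1/y$ and otherwise stays put. The value $V(x)=1+G(y)$ satisfies the drift inequality, and it is at most $K_0r_*(n)$ for large $n$.

Suppose for the moment that the corridor is infinite and that $x$ cannot be entered from $0$. Let $X_j$ be the position in the corridor at time $j$, with $X_j=0$ outside it. From state $1$ the chain returns to $0$ with probability $1/2$. Starting from $0$, the expected number of visits to $0$ is thus $2w/\eta$, and the expected time spent in the base is $2\mu_0w/\eta$.

For $j\le n$, the martingale part of $X_j$ therefore has second moment at most $3k+2$. Its compensator differs from $aj$ by at most $2a\mu_0w/\eta+2$ in $L^1$. For large $n$ we obtain
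$$\mathbb E_0|X_j-aj|\le K_2\sqrt k,\qquad j\le n.$$
Let $\mathcal A$ be the set of corridor states that are at least $k-20K_2\sqrt k$. Markov's inequality gives $P^n(0,\mathcal A)\ge0.95$. From $x$, the time to reach $0$ exceeds $40K_2\sqrt k/a$ with probability at least $0.95$. Conditioning on that time gives $P^n(x,\mathcal A)\le0.1$.

The number of upward moves by time $n$ is dominated by a binomial variable with mean $2k$. Cutting the corridor at $3k$ thus changes these probabilities by $o(1)$. Finally, give $P(0,x)$ a positive value so small that $P(0,x)V(x)\le\eta$ and $nP(0,x)\le0.01$.

The resulting extension is irreducible and increases $PV(0)$ by at most $3\eta$. For large $n$ it satisfies $P^n(0,\mathcal A)-P^n(x,\mathcal A)\ge1/2$, with $V\ge w$ on $\mathcal A$. Only trees have been attached at $0$, so reversibility is preserved. $\square$
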